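# A Short Proof of Consistency for a Bayesian Cluster Stability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koepke and Clarke score a clustering by the probability that a point keeps its label when its distances to the centroids are multiplied by random factors. Their main theoretical result is that the empirical score converges to its population value, so that maximizing it selects the number of clusters consistently. We give a short, self-contained proof under the same hypotheses. Capping the ratios of the random factors at one expresses the score of a cluster as the distribution function, at zero, of a single real variable. Estimating the centroids moves this variable by at most twice the estimation error. The empirical score therefore lies between two averages of bounded independent variables, and the ordinary law of large numbers completes the proof. We also show what happens when cluster boundaries carry positive probability.

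**Keywords:** clustering; stability; Bayesian; consistency; margin

## 1. CONSISTENCY OF CLUSTER STABILITY

A point near the boundary between two clusters changes its label under a slight distortion of the distances, whereas a point near a centroid does not. Koepke and Clarke [1] turn this observation into a criterion. They multiply the distances from a point to the $K$ centroids by independent random factors, compute the probability that the point stays in its cluster, and average over the $n$ data points to get a score $Q_n(K)$. Their Theorem 1 says that if the estimated centroids converge, then the contribution of each cluster converges, and so $Q_n(K)$ tends to a population score $Q_\infty(K)$. Their Theorem 2 deduces that the maximizer over $K$ is consistent. The obstacle is that the centroids are estimated from the very points being scored, so the summands of $Q_n(K)$ are dependent. They are also discontinuous in the centroids.

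One way past this obstacle is taken in Appendix A of ref. 1, the only published proof we know. There the error is split into three parts, due to cluster membership, to the perturbation integral, and to sampling. The first part is controlled by inner and outer approximations to the clusters. The second requires another family of approximating sets, a restriction of the random factors to a compact box, and a further split into four sums.

A second approach is to apply a general result on averages with estimated parameters, such as Lemma 4.3 of Newey and McFadden [2], or a uniform law of large numbers of the kind Pollard [3] proves for $K$-means. This moves the obstacle into the quoted result. Written out in full, the lemma takes a supremum over shrinking parameter neighborhoods, in the tradition of Wald [4], and controls it by dominated convergence and Markov's inequality. One must then verify its continuity hypothesis for both the membership indicator and the perturbation integral, which takes another limiting argument.

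Here, instead, we absorb the indicator and the integral into one event, $\{M\le 0\}$, for an explicit real-valued function $M$. The device is to replace each ratio $\lambda_\ell/\lambda_k$ of perturbation factors by $\min(1,\lambda_\ell/\lambda_k)$. The cap does two jobs: it encodes cluster membership, and it makes $M$ Lipschitz in the centroids with constant 2, however large or small the factors are. As a result we need no decomposition of the error, no exceptional set of factors, and no supremum over parameters.

Two ingredients are borrowed. It is familiar that moving distances by $\epsilon$ can change a nearest-center label only when the margin is at most $2\epsilon$; see, for instance, Proposition 5.4 of ref. 5, where the points move rather than the centers. Also, trapping a perturbed distribution function between two shifts of the unperturbed one is the classical proof of Slutsky's lemma, see ref. 6. Our contribution is the capped margin, which reduces the whole theorem to these two elementary steps. Both are carried out below.

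In Section 2, we define the criterion and prove Theorems 1 and 2 of ref. 1. In Section 3, which is not needed for those proofs, we examine distributions that put mass on cluster boundaries. Section 4 summarizes what the argument uses.

## 2. THEORY FOR THE STABILITY CRITERION

Let $X,X_1,X_2,\ldots$ be independent and identically distributed (IID) with law $P$ on $\mathbb{R}^p$, and let $d$ be any measurable metric on $\mathbb{R}^p$. Fix centroids $\mu_1,\ldots,\mu_K$, and let $\hat\mu_1,\ldots,\hat\mu_K$ be estimates, which may depend on $X_1,\ldots,X_n$ in any way. The empirical and population clusterings are centroid based:

$$
x\in \hat C_k \iff d(x,\hat\mu_k)\le d(x,\hat\mu_\ell)\quad \forall \ell\ne k, \tag{1}
$$

$$
x\in C_k \iff d(x,\mu_k)\le d(x,\mu_\ell)\quad \forall \ell\ne k. \tag{2}
$$

These are Eqs. (7) and (9) of ref. 1. In Section 3 of that paper the $C_k$'s are taken to be disjoint and convex. We do not use convexity, and we need disjointness only up to null sets:

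$$
P(C_k\cap C_\ell)=0\quad\text{for } k\ne \ell. \tag{3}
$$

Let $\Lambda=(\Lambda_1,\ldots,\Lambda_K)$ be independent of $X$ and the data, with IID non-negative entries having a continuous distribution function $F$. As in ref. 1, $F(A)$ also denotes the probability that $\Lambda\in A$. Since $F$ has no atom at zero, we take the outcomes $\lambda$ to lie in $(0,\infty)^K$. Define

$$
\hat\phi_k(x)=\mathbb{I}_{\{x\in\hat C_k\}}\,F\{\lambda:\ \lambda_k d(x,\hat\mu_k)\le\lambda_\ell d(x,\hat\mu_\ell)\ \ \forall\ell\ne k\},
$$

$$
\phi_k=E\Big[\mathbb{I}_{\{X\in C_k\}}\,F\{\lambda:\ \lambda_k d(X,\mu_k)\le\lambda_\ell d(X,\mu_\ell)\ \ \forall\ell\ne k\}\Big].
$$

The constant $\phi_k$ is written $\phi_k(X)$ in ref. 1. The empirical and population criteria are

$$
Q_n(K)=\sum_{k=1}^K\frac1n\sum_{i=1}^n\hat\phi_k(X_i)
\qquad\text{and}\qquad
Q_\infty(K)=\sum_{k=1}^K\phi_k .
$$

### 2.1. Convergence of the Empirical Criterion

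Write $\epsilon_n=\max_\ell d(\hat\mu_\ell,\mu_\ell)$, so that convergence of all the centroids means $\epsilon_n\to0$.

**THEOREM 1** (Koepke and Clarke): Fix $K$ and assume Eqs. (1)–(3). If $\epsilon_n\to0$ in probability, then for each $k$,

$$
\frac1n\sum_{i=1}^n\hat\phi_k(X_i)\to\phi_k \tag{4}
$$

in probability. Consequently, $Q_n(K)\to Q_\infty(K)$ in probability.

**Remark:** No density, moment or bounded support is required of $P$ or $F$. The metric need not come from a norm, and the $\hat\mu_\ell$'s need not be cluster means.

**Proof:** For $K=1$ both sides of Eq. (4) equal one, so let $K\ge2$ and fix $k$. Define the capped margin

$$
M(x,\lambda)=d(x,\mu_k)-\min_{\ell\ne k}\,w_\ell\, d(x,\mu_\ell),
\qquad w_\ell=\min(1,\lambda_\ell/\lambda_k), \tag{5}
$$

and define $\hat M$ in the same way from the $\hat\mu_\ell$'s. Put

$$
H(t)=\Pr\{M(X,\Lambda)\le t\},\qquad
H_n(t)=\frac1n\sum_{i=1}^nF\{\lambda: M(X_i,\lambda)\le t\}.
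$$

For fixed $t$, $H_n(t)$ is an average of IID variables in $[0,1]$ with mean $H(t)$.

The inequality $M\le0$ says exactly that, for all $\ell\ne k$, both $d(x,\mu_k)\le d(x,\mu_\ell)$ and $\lambda_kd(x,\mu_k)\le\lambda_\ell d(x,\mu_\ell)$. The same holds with hats. So, by Eqs. (1) and (2),

$$
\phi_k=H(0)\qquad\text{and}\qquad \hat\phi_k(x)=F\{\lambda:\hat M(x,\lambda)\le0\}.
$$

By the triangle inequality, replacing the centroids by their estimates changes each distance in Eq. (5) by at most $\epsilon_n$. Since $0<w_\ell\le1$, we have $|\hat M-M|\le2\epsilon_n$ for all $x$ and $\lambda$. Hence

$$
H_n(-t)\ \le\ \frac1n\sum_{i=1}^n\hat\phi_k(X_i)\ \le\ H_n(t)
\qquad\text{whenever } 2\epsilon_n\le t. \tag{6}
$$

Next, $H$ is continuous at zero. By Eq. (3), we may restrict to points $x$ that lie in only one cluster. If $M(x,\lambda)=0$, that cluster is $C_k$, so $d(x,\mu_k)<d(x,\mu_\ell)$ for all $\ell\ne k$. An index $\ell$ attaining the minimum in Eq. (5) then has $w_\ell<1$, and therefore

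$$
\lambda_\ell=\lambda_k\,d(x,\mu_k)/d(x,\mu_\ell).
$$

Given $x$ and $\lambda_k$, each of these $K-1$ equations has probability zero because $F$ is continuous. Thus $\Pr\{M(X,\Lambda)=0\}=0$.

Now let $\eta>0$ and choose $t>0$ so that $H(-t)$ and $H(t)$ lie in $(\phi_k-\eta,\phi_k+\eta)$. With probability tending to one, $2\epsilon_n\le t$ and, by the law of large numbers, $H_n(-t)$ and $H_n(t)$ lie in the same interval. So Eq. (6) gives Eq. (4), and summing over $k$ gives $Q_n(K)\to Q_\infty(K)$. ■

**Remark:** Equation (6) gives more at no extra cost. If $\epsilon_n\to0$ almost surely, the strong law makes both conclusions almost sure. Also, $H_n(\pm t)$ each have variance at most $1/(4n)$, so Chebyshev's inequality gives, for all $n$ and all $s,t>0$,

$$
\Pr\left\{\Big|\frac1n\sum_{i=1}^n\hat\phi_k(X_i)-\phi_k\Big|>H(t)-H(-t)+s\right\}
\le \Pr\{2\epsilon_n>t\}+\frac{1}{2ns^2}.
$$

### 2.2. Consistent Choice of the Number of Clusters

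Let $K$ range over the integers from $K_1$ to $K_2$, where $1\le K_1<K_2<\infty$, and let $\hat K$ be any maximizer of $Q_n(K)$ on this range.

**THEOREM 2** (Koepke and Clarke): Suppose the hypotheses of Theorem 1 hold for each $K$ in the range, and that $Q_\infty$ has a unique maximizer $K_{\mathrm{opt}}$ there. Then $\Pr\{\hat K=K_{\mathrm{opt}}\}\to1$.

**Remark:** In ref. 1 this is obtained by adapting a theorem on extremum estimators from ref. 2, using the separation between $Q_\infty(K_{\mathrm{opt}})$ and the other values. That separation is enough by itself.

**Proof:** Let $\gamma=Q_\infty(K_{\mathrm{opt}})-\max_{K\ne K_{\mathrm{opt}}}Q_\infty(K)>0$. By Theorem 1, with probability tending to one, $|Q_n(K)-Q_\infty(K)|<\gamma/2$ for all of the finitely many $K$. On this event $Q_n(K_{\mathrm{opt}})>Q_n(K)$ for every $K\ne K_{\mathrm{opt}}$. ■

## 3. MASS ON THE CLUSTER BOUNDARIES

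The disjointness assumed in ref. 1, which we kept in the weak form of Eq. (3), cannot simply be dropped.

**EXAMPLE 1:** Let $P$ be uniform on $\{-1,0,1\}$ with the usual distance. Take $\mu_1=-1/2$ and $\mu_2=1/2$, which are the conditional means on $C_1=(-\infty,0]$ and $C_2=[0,\infty)$. Let $\hat\mu_1=\mu_1$ and $\hat\mu_2=\mu_2+1/n$, and put $a=\Pr\{\Lambda_2\le3\Lambda_1\}$. The points $1$ and $0$ contribute $a/3$ and $1/6$ to $\phi_2$. Since $\Lambda_2/\Lambda_1$ has no atoms, $\hat\phi_2(1)\to a$. However, neither $-1$ nor $0$ ever belongs to $\hat C_2$. Hence

$$
\frac1n\sum_{i=1}^n\hat\phi_2(X_i)\to \frac a3=\phi_2-\frac16 .
$$

Breaking the tie by giving the point $0$ to $C_2$ alone changes neither side, so Eq. (4) still fails.

Once ties are broken, however, what one cluster loses another gains, and the total score converges for every $P$.

**PROPOSITION 1:** Suppose the $\mu_\ell$'s are distinct and $\epsilon_n\to0$ in probability. In place of Eqs. (1)–(3), assume only that each of the two clusterings is a measurable partition assigning every point to one of its nearest centroids. Then $Q_n(K)\to Q_\infty(K)$ in probability.

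**Remark:** The two partitions may break ties differently. Theorem 2 also holds under these hypotheses, with the same proof.

**Proof:** Again take $K\ge2$. Let $D_1(x)\le\cdots\le D_K(x)$ be the distances $d(x,\mu_\ell)$ in increasing order. Raise the cap to two and replace Eq. (5) by

$$
M(x,\lambda)=D_1(x)-\min_{\ell\ge2}\,w_\ell D_\ell(x),
\qquad w_\ell=\min(2,\lambda_\ell/\lambda_1).
$$

Define $\hat M$, $H$ and $H_n$ accordingly. Since $D_1\le 2D_\ell$ always holds, $M\le0$ means that $\lambda_1D_1\le\lambda_\ell D_\ell$ for all $\ell\ge2$. The law of $\Lambda$ is invariant under permutations. So, whichever nearest centroid each point is assigned to,

$$
Q_\infty(K)=H(0)\qquad\text{and}\qquad\sum_{k=1}^K\hat\phi_k(x)=F\{\lambda:\hat M(x,\lambda)\le0\}.
$$

Changing each entry of a list by at most $\epsilon_n$ changes each order statistic by at most $\epsilon_n$. Thus $|\hat M-M|\le3\epsilon_n$, and $H_n(-t)\le Q_n(K)\le H_n(t)$ whenever $3\epsilon_n\le t$.

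The centroids are distinct, so $D_\ell>0$ for $\ell\ge2$. If $M=0$, then some $\ell\ge2$ has $w_\ell=D_1/D_\ell<2$, so that $\lambda_\ell=\lambda_1D_1/D_\ell$. Given $x$ and $\lambda_1$, this has probability zero. Hence $H$ is continuous at zero, and the law of large numbers for $H_n(\pm t)$ completes the proof as in Theorem 1. ■

## 4. CONCLUSIONS

We have obtained the convergence and consistency theorems of Koepke and Clarke from one pair of inequalities, Eq. (6). The triangle inequality bounds the movement of the capped margin. Disjointness of the clusters and continuity of $F$ rule out an atom of the margin at zero. The only limit theorem for the data is the law of large numbers for bounded IID variables, applied to two averages that do not involve the estimated centroids.

As in ref. 1, convergence of the centroids is a hypothesis, and consistency refers to the maximizer of $Q_\infty$. How that maximizer relates to the number of components in a concentrating mixture is a separate, population-level question. It is the subject of Theorem 3 of ref. 1, which we neither use nor revisit.

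## REFERENCES

[1] H. Koepke and B. Clarke, A Bayesian criterion for cluster stability, Stat Anal Data Mining (2013), DOI:10.1002/sam.11176.

[2] W. Newey and D. McFadden, Large sample estimation and hypothesis testing, In Handbook of Econometrics, Vol IV, R. Engle and D. McFadden, eds. Amsterdam, North Holland, 1994, 2111–2245.

[3] D. Pollard, Strong consistency of $k$-means clustering, Ann Stat 9 (1981), 135–140.

[4] A. Wald, Note on the consistency of the maximum likelihood estimate, Ann Math Stat 20 (1949), 595–601.

[5] M. N. H. Sabit and F. Anjum, Stability of partitions induced by nearest-center assignment under perturbations, arXiv:2604.15578, 2026.

[6] H. Cramér, Mathematical Methods of Statistics, Princeton, Princeton University Press, 1946, Section 20.6.
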